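# Forks in Transition Ideals: How Far Solvable Reflections Extend to Branching Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyphert and Kincaid summarize a loop by computing its best abstraction as a solvable transition ideal and then the Kleene closure of that abstraction. Solvable ideals are deterministic. This paper asks which branching loops can be added to them. Call a class of transition ideals *admissible* if it has computable best abstractions (for simulations of a fixed degree), has computable closures, and is closed under appending a stratum of new variables, as the solvable ideals are. A *fork* is a pair of bi-infinite runs over $\mathbb C$ with the same past and different futures. We prove that no admissible class contains a loop that has a fork and consists of finitely many guarded polynomial assignments. For piecewise affine loops, and for loops whose guarded branches are solvable with a common stratification, we obtain a decidable trichotomy. If such a loop can branch only near the start of a run, it lies in an admissible class. If it can branch arbitrarily late but has no fork, it lies in one exactly when the Skolem problem is decidable. If it has a fork, it lies in none.

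## 1 Introduction

All polynomial invariants can be computed for several restricted kinds of loop, including solvable loops [RK04, Kov08] and unguarded affine programs [HOPW23]. Cyphert and Kincaid [CK24] showed how to use the first of these results in a monotone analysis of general programs. They represent a loop body by a *transition ideal*, compute its best abstraction among the *solvable* ideals, and compute the Kleene closure of the abstraction.

A solvable ideal cannot branch, and the resulting analysis is incomplete on multi-path loops [CK24, §7.3]. The obvious remedy is to abstract into a larger class. Such a class needs computable best abstractions and computable closures. It should also keep the operation from which solvable loops get their non-linear behavior: appending new variables that depend linearly on themselves and polynomially on the old ones. We call a class with these three properties *admissible*.

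Any two of the properties are compatible with branching (Remark 4.2). Known undecidability results do not settle what happens with all three. They show that certain large classes are intractable, whereas the designer of an analysis may choose any class that contains the loops of interest. We therefore ask, for each individual loop, whether *some* admissible class contains it.

The answer depends on where in a long run the loop can branch. A *late fork* is a choice between two steps that is available after an infinite past. It is a *fork* if both choices can be continued forever. Our contributions are as follows.

1. No admissible class contains a multi-path polynomial loop with a fork. If an admissible class contains any ideal with a late fork, its algorithms decide the Skolem problem (Theorem 5.5).
2. We construct classes $\mathcal S_{k,l}$ that extend the solvable ideals and allow branching in the first $k-1$ and the last $l$ steps of a run. They are admissible for $l=0$, and for all $l$ if the Skolem problem is decidable (Theorem 6.3).
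3. These bounds match on piecewise affine loops and on guarded multi-path loops whose branches are solvable with a common stratification. The resulting trichotomy is decidable (Theorem 7.3).

Preprints of December 2026 announce that the Skolem problem is decidable [Sko26, Kra26]. We do not rely on them. If they are correct, a loop from these two families lies in an admissible class *if and only if it has no fork*.

Section 2 gives examples, and Sections 3 and 4 give background and definitions. Section 5 proves the lower bounds, Section 6 the upper bounds, and Section 7 the classification. Section 8 discusses related work and the cases left open.

## 2 Overview

All three cases occur among finite-state loops in one variable.

| Loop | Steps | Branching | In an admissible class? |
|---|---|---|---|
| $U_1$ | $0\to1,\ 0\to2,\ 1\to1,\ 2\to2$ | no late fork | yes |
| $U_2$ | $0\to0,\ 0\to1$ | late fork, no fork | iff Skolem is decidable |
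| $U_3$ | $0\to0,\ 0\to1,\ 1\to1$ | fork | no |

Each loop is trivial to summarize alone. The difficulty comes from the other loops that an admissible class is then forced to handle.

Consider $U_3$. Run $m$ copies in parallel, next to counters $y_1,\dots,y_m$ that decrease by one at each step. Require $P(y_1,\dots,y_m)=0$ initially, and let copy $i$ switch from $0$ to $1$ only when $y_i=0$. All copies can switch exactly when $P$ has a zero in $\mathbb N^m$.

Two things must be added to make this a proof. First, the class need not be closed under guards, so it need not contain this system. We show that the best abstraction of the system is forced to enforce its guards on all but finitely many values of a dummy parameter. Second, an arbitrary fork need not provide an isolated event like the step $0\to1$. We obtain one by combining the fork with a *merge* of two runs. A counting argument over finite fields shows that a multi-path loop with a fork also has a merge.

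The following loop illustrates the middle case.

```
while (e == 0) {
  if (c != 0) assume(x == 1 && y == 0);
  c = 0;
  if (*) { x = 2*x; y = y + 1; }
  else   { assume(x == y*y); e = 1; }
}
```

It has the invariant $c\,(e'-e)(y'-2)(y'-4)=0$, because $2$ and $4$ are the only natural solutions of $2^n=n^2$. No solvable abstraction, of any degree, finds this invariant. The points $(2^n,n)$ are Zariski dense, so a polynomial summary must let an initial state with $c\ne0$ reach every state with $c=e=0$. A deterministic abstraction also identifies the two successors $(e,x,y)=(0,2t^2,t+1)$ and $(1,t^2,t)$ of $(0,t^2,t)$. It therefore allows the loop to exit with any value of $y$. The loop belongs to the class $\mathcal S_{1,1}$ of Section 6.

## 3 Background

Polynomials, polynomial maps and matrices have rational coefficients unless we say otherwise. Topological terms refer to the Zariski topology.

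### 3.1 Transition Ideals

A *transition ideal* over a finite set of variables $X$ is an ideal $T\subseteq\mathbb Q[X,X']$. A *state* is a point of $\mathbb C^X$. A *step* $a\to b$ is a zero $(a,b)$ of $T$. A *run* is a sequence $(a_j)$, indexed by an interval of $\mathbb Z$, with $a_j\to a_{j+1}$ throughout. We call $a_j\to a_{j+1}$ its step $j$. The *length* of a finite run is its number of steps.

Following [CK24], let
$$T\cdot U=(T[X'\mapsto X'']+U[X\mapsto X''])\cap\mathbb Q[X,X'].$$
Put $T^0=\langle X'-X\rangle$, $T^1=T$ and $T^{n+1}=T^n\cdot T$. Nothing below depends on this bracketing. The *Kleene closure* of $T$ and its ideal of *invariants* are
$$T^*=\bigcap_{n\ge0}T^n,\qquad \mathrm{Inv}(T)=\{q: q(a_0,a_n)=0\text{ for every run }a_0,\dots,a_n\text{ with }n\ge0\}.$$
Clearly $T^*\subseteq\mathrm{Inv}(T)$. The *product* of transition ideals is their sum over disjoint copies of their variables. It runs the loops in lockstep.

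For a polynomial map $s$, write $s^*q=q(s(X),s(X'))$. A *simulation* $s:T\to U$ is a polynomial map on states with $s(0)=0$ and $s^*U\subseteq T$. A simulation maps runs to runs, so $s^*\mathrm{Inv}(U)\subseteq\mathrm{Inv}(T)$. By induction $s^*(U^n)\subseteq T^n$, and so $s^*(U^*)\subseteq T^*$.

We use *compactness* in the following form. A countable system of polynomial equations over $\mathbb Q$ has a complex solution if each finite subsystem has one. Indeed, the equations lie in a maximal ideal, whose residue field is countable and embeds in $\mathbb C$. The condition that two states $a,b$ differ can be included as the equation $\sum_x u_x(a(x)-b(x))=1$ in new unknowns $u_x$.

### 3.2 Solvable Maps

A polynomial map $f:\mathbb C^X\to\mathbb C^X$ is *solvable* for an ordered partition $X_1,\dots,X_t$ of $X$ if each of its $X_i$-coordinates is a linear form in $X_i$ plus a polynomial in $X_1,\dots,X_{i-1}$. An ideal is *solvable* if it contains the entries of $X'-f(X)$ for some solvable $f$.

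**Fact 3.1** ([CK24, §4.1]). Given $T$, one can compute a solvable $U$ and a surjective linear simulation $s:T\to U$ with the following property. Every linear simulation from $T$ to a solvable ideal $V$ equals $\hat v\circ s$ for a linear simulation $\hat v:U\to V$.

**Fact 3.2** (Linearization; see [OBP16]). Let $f_1,\dots,f_r$ be solvable for the same partition. One can compute a polynomial map $\nu$, a linear map $\pi$ and matrices $A_i$ with $\pi\circ\nu=\mathrm{id}$ and $\nu\circ f_i=A_i\nu$.

To see this, let $\delta\ge1$ bound the degrees and give the variables of $X_i$ weight $\delta^i$. Composition with any of the maps does not increase weighted degree. So $\nu$ may list the monomials of weight at most $\delta^t$.

### 3.3 Linear Recurrences

The *Skolem problem* asks, for a rational matrix $M$, vector $y$ and linear form $\ell$, whether $\ell(M^ky)=0$ for some $k\in\mathbb N$.

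**Fact 3.3.** (a) The ideal of algebraic relations among finitely many rational linear recurrence sequences is computable [KZ08].

(b) Suppose the characteristic roots of a linear recurrence sequence are nonzero and no ratio of two distinct roots is a root of unity. Then the sequence is identically zero or has finitely many zeros (Skolem–Mahler–Lech; see [EPSW03]).

## 4 Admissible Classes and Forks

To *append a stratum* to $T\subseteq\mathbb Q[X,X']$ is to form
$$T+\langle Z'-MZ-p(X,X')\rangle,$$
where $Z$ is a vector of new variables, $M$ is a matrix and $p$ is a vector of polynomials. The new variables observe the loop and do not affect it. This operation preserves solvability, since $X'$ can be replaced in $p$ by $f(X)$.

Fix a degree bound $d\ge1$ for the rest of the paper. All results hold for every choice of $d$.

**Definition 4.1.** A class $\mathcal C$ of transition ideals is *admissible* if the following hold.

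- **(A1)** An algorithm computes a *best abstraction* of any transition ideal $T$. This is a simulation $s:T\to U$ of degree at most $d$, with $U\in\mathcal C$, such that every simulation $T\to V$ of degree at most $d$ with $V\in\mathcal C$ equals $\hat v\circ s$ for some linear simulation $\hat v:U\to V$.
- **(A2)** An algorithm computes, for any $U\in\mathcal C$, an ideal $K(U)$ with $U^*\subseteq K(U)\subseteq\mathrm{Inv}(U)$.
- **(A3)** $\mathcal C$ is closed under appending strata.

The results of [CK24] show that the solvable ideals are admissible, with $K(U)=U^*$. Our conditions ask for less than they provide: $\hat v$ need not be unique, and $K$ may be any sound operator at least as precise as the Kleene closure.

**Remark 4.2.** The loop "$x:=x$ or $x:=x+1$" lies in a class satisfying any two of the conditions.

- For (A1) and (A3), take all ideals.
- For (A2) and (A3), take the loops that choose without guards among maps solvable for a common partition. Their invariants are computable by Fact 3.2 and the algorithm of [HOPW23] for the closure of a finitely generated matrix semigroup.
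- For (A1) and (A2), with $d=1$, take the ideals generated by polynomials in $X'-X$. The best abstraction of $T$ is generated by $T\cap\mathbb Q[X'-X]$. The invariants of a member say that $X'-X$ lies in the span of the possible increments.

**Definition 4.3.** Consider two runs of the same ideal.

- They form a *late fork* if they are indexed by $(-\infty,1]$, agree at all times $\le0$, and differ at time $1$.
- They form a *fork* if they are indexed by $\mathbb Z$, agree at all times $\le0$, and differ at time $1$.
- They form a *merge* if they are indexed by $\mathbb Z$, agree at all times $\ge1$, and differ at time $0$.

Every fork restricts to a late fork. By compactness, an ideal has no late fork exactly when, for some $N$, every state reached by a run of length $N$ has at most one successor.

**Definition 4.4.** An ideal is *multi-path* if there are polynomial maps $f_1,\dots,f_r$ such that every step has the form $a\to f_i(a)$. It is *piecewise solvable* if the $f_i$ can be chosen solvable for one common partition. An ideal is *piecewise affine* if its set of steps is a finite union of affine subspaces defined over $\mathbb Q$.

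The *guards* $G_i=\{a: a\to f_i(a)\}$ of a multi-path ideal are closed sets and are otherwise unrestricted. A loop body built from polynomial assignments, conditionals and non-deterministic choice has a multi-path vanishing ideal. A body definable in linear rational arithmetic has a piecewise affine one.

Let $D_j$ be the set of states that start a run of length $j$. For a multi-path ideal, $D_{j+1}=\bigcup_i (G_i\cap f_i^{-1}(D_j))$, so each $D_j$ is closed. For a piecewise affine ideal, each $D_j$ is a finite union of rational affine subspaces. In both cases the decreasing chain stabilizes at a closed set $D$. Every state of $D$ has a successor in $D$, so $D$ is the set of states with an infinite future.

## 5 Lower Bounds

Throughout this section, $\mathcal C$ is an admissible class.

### 5.1 Best Abstractions Enforce Guards

**Lemma 5.1.** Let $B\subseteq\mathbb Q[X,X']$ be obtained from a product of members of $\mathcal C$ by appending strata. Let $w\in X$ and $g_1,\dots,g_t\in\mathbb Q[X,X']$. For $\phi\in\mathbb Q[w]$, put
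$$B_\phi=B+\langle\phi g_1,\dots,\phi g_t\rangle .$$
If $s:B_1\to V$ is a best abstraction, then there are a nonzero $\phi$ and a linear simulation $r:V\to B_\phi$ with $r\circ s=\mathrm{id}$.

*Proof.* Call $W$ a *retract* if there are $V_0\in\mathcal C$, a simulation $s_0:W\to V_0$ of degree at most $d$, and a linear simulation $r_0:V_0\to W$ with $r_0\circ s_0=\mathrm{id}$.

A product of members is a retract. Its projections factor through its best abstraction $s_0$, and the factors together form $r_0$. Appending $Z'-MZ-p$ to a retract gives a retract: append $Z'-MZ-r_0^*p$ to $V_0$, and extend $s_0$ and $r_0$ by the identity on $Z$.

Let $N$ be the number of variables of $V$. By the above,
$$W=B+\langle z_{j,e}'-w^eg_j:\ 1\le j\le t,\ 0\le e\le N\rangle$$
is a retract, say by $s_0$ and $r_0$. The map $v(a)=(a,0)$ is a linear simulation $B_1\to W$. By (A1), $s_0\circ v=\hat v\circ s$ for a linear simulation $\hat v$, and therefore $v=(r_0\circ\hat v)\circ s$.

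Write the linear simulation $r_0\circ\hat v:V\to W$ as $(r,(\zeta_{j,e}))$, where each $\zeta_{j,e}$ is a linear form. Then
$$r\circ s=\mathrm{id},\qquad r^*B\subseteq V,\qquad \zeta_{j,e}'-r^*(w^eg_j)\in V .$$
For each $j$, the $N+1$ forms $\zeta_{j,0},\dots,\zeta_{j,N}$ satisfy a nontrivial relation $\sum_ec_{j,e}\zeta_{j,e}=0$. With $\phi_j=\sum_ec_{j,e}w^e$, this gives $r^*(\phi_jg_j)\in V$. Take $\phi=\prod_j\phi_j$. ∎

### 5.2 From Pulses to Decision Procedures

**Problem 5.2 (Hitting).** Given a matrix $M$ acting on variables $Y$, polynomials $P_1,\dots,P_t\in\mathbb Q[Y]$ and linear forms $\ell_1,\dots,\ell_m$ with $m\ge1$, decide whether there are a common complex zero $y$ of the $P_j$ and $k_1,\dots,k_m\in\mathbb N$ such that $\ell_i(M^{k_i}y)=0$ for all $i$.

The Skolem problem is the case where $m=1$ and the $P_j$ define a single rational point. The general problem is undecidable, by an encoding similar to that of [KKOW24]. Given $P\in\mathbb Z[y_1,\dots,y_m]$, let $M$ fix $y_0$ and send $y_i$ to $y_i-y_0$ for $i\ge1$. Take the polynomials $y_0-1$ and $P$, and the forms $\ell_i=y_i$. The answer is yes exactly when $P$ has a zero in $\mathbb N^m$, which is undecidable [Mat70].

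Let $H$ be a transition ideal and $h$ a polynomial in its unprimed and primed variables. A *$(k,n)$-pulse* of $(H,h)$ is a run $a_0,\dots,a_n$ on which $h$ is nonzero at step $k$ and zero at every other step.

**Lemma 5.3.** Let $H$ be a product of members of $\mathcal C$.

1. If $(H,h)$ has a $(k,k+1)$-pulse for every $k$, then Problem 5.2 is decidable for $m=1$.
2. If $(H,h)$ has a $(k,n)$-pulse for all $0\le k<n$, then Problem 5.2 is decidable.

*Proof.* Given an instance, take the product of $m$ copies of $H$, and let $h_i$ be $h$ in the $i$th copy. Obtain $B$ by appending the strata
$$w'-w,\qquad c',\qquad Y'-MY,\qquad z_i'-z_i-h_i\quad(1\le i\le m).$$
As the polynomials $g_j$ of Lemma 5.1, use all $c\,P_j(Y)$ and all $h_i\,\ell_i(Y)$. Put
$$q=c\prod_{i=1}^m(z_i'-z_i).$$

Compute a best abstraction $s:B_1\to V$. Find $\phi$ and $r$ as in Lemma 5.1 by enumeration; each candidate can be checked by ideal membership tests. We claim that the instance is negative if and only if $r^*(\phi q)\in K(V)$. This condition is decidable by (A2).

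*Positive instances.* Let $y,k_1,\dots,k_m$ be a witness, and let $n=1+\max_ik_i$. Let copy $i$ follow a $(k_i,n)$-pulse. Start the other variables at $c=1$, $Y=y$, $z_i=0$ and a value of $w$ with $\phi(w)\ne0$.

This is a run of $B_1$. Indeed, $c\ne0$ only at step $0$, where $P_j(Y)=0$, and $h_i\ne0$ only at step $k_i$, where $\ell_i(Y)=0$. The polynomial $\phi q$ is nonzero on its endpoints. Its image under $s$ is a run of $V$. Since $r\circ s=\mathrm{id}$, we get $r^*(\phi q)\notin\mathrm{Inv}(V)$, and so $r^*(\phi q)\notin K(V)$.

*Negative instances.* Put $L_{i,n}(Y)=\prod_{k<n}\ell_i(M^kY)$. For $n\ge1$, the ideal $(B_\phi)^n$ contains
$$w'-w,\qquad Y'-M^nY,\qquad \phi\,c\,P_j(Y),\qquad \phi\,(z_i'-z_i)\,L_{i,n}(Y).\tag{1}$$
For $n=1$ this is immediate. Suppose it holds for $a$ and $b$, and compose the two powers through a doubly primed state. Then $w''\equiv w$ and $Y''\equiv M^aY$, which gives the first two entries of (1) for $a+b$. The third comes from the first factor. The fourth follows from
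$$z_i'-z_i=(z_i''-z_i)+(z_i'-z_i''),\qquad L_{i,a+b}(Y)=L_{i,a}(Y)\,L_{i,b}(M^aY).$$

The instance is negative, so the $P_j$ and $L_{1,n},\dots,L_{m,n}$ have no common zero. By the Nullstellensatz, $1$ is a $\mathbb Q[Y]$-linear combination of them. Multiplying this identity by $\phi q$ and using (1) gives $\phi q\in(B_\phi)^n$. Also $\phi q\in(B_\phi)^0$. Hence $\phi q\in(B_\phi)^*$, and $r^*(\phi q)\in V^*\subseteq K(V)$. ∎

### 5.3 Forks Imply Merges

The ideal $\langle (x')^2-x\rangle$ has a fork and no merge. This cannot happen for multi-path loops. The proof follows the pattern of the Ax–Grothendieck theorem [Ax68].

**Lemma 5.4.** A multi-path ideal with a fork has a merge.

*Proof.* Suppose it has a fork and no merge. Call a state *deep* if it is the midpoint of a run of length $2N$. For large $N$, the following hold over $\mathbb C$.

1. Every step has the form $a\to f_i(a)$.
2. Every deep state has a deep successor.
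3. Some deep state has two distinct deep successors.
4. No deep state has two distinct deep predecessors.

Statement 2 holds once $D_N=D_{N+1}$, and statement 3 comes from the fork. If statement 4 fails for $N$, there are two runs on $[-N,N+1]$ that agree at times $\ge1$ and differ at time $0$. If this happened for arbitrarily large $N$, compactness would give a merge.

Fix such an $N$. After clearing denominators, the four statements are first-order sentences in the language of rings. By the Lefschetz principle, they hold over $\overline{\mathbb F}_p$ for all large primes $p$, with the $f_i$ and the generators of the ideal reduced modulo $p$. Fix such a $p$, and a finite subfield $\mathbb F$ containing the coordinates of a state as in statement 3.

Let $\Delta$ be the finite set of states that are deep over $\overline{\mathbb F}_p$ and have coordinates in $\mathbb F$. By statement 1, every deep successor of a state of $\Delta$ lies in $\Delta$. By statements 2 and 3, there are more than $|\Delta|$ steps within $\Delta$. By statement 4, there are at most $|\Delta|$. This is a contradiction. ∎

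**Theorem 5.5.** Let $\mathcal C$ be admissible.

1. If a member of $\mathcal C$ has a late fork, then the Skolem problem is decidable.
2. Either no member of $\mathcal C$ has a fork, or no member has a merge.
3. No multi-path member of $\mathcal C$ has a fork.

*Proof.* (1) Let $U\in\mathcal C$ have a late fork whose runs differ in the variable $x$ at time $1$. Together they form a run of $U\times U$. On it, the polynomial $h_+=x'_{(1)}-x'_{(2)}$ is zero at all steps $j<0$ and nonzero at step $0$. The final segments of this run are $(k,k+1)$-pulses, so Lemma 5.3(1) applies.

(2) Suppose $U\in\mathcal C$ has a fork, and define $h_+$ as before. Suppose $V\in\mathcal C$ has a merge whose runs differ in $y$ at time $0$. On the corresponding run of $V\times V$, the polynomial $h_-=y_{(1)}-y_{(2)}$ is nonzero at step $0$ and zero at all steps $j>0$. So $U\times U\times V\times V$ has a bi-infinite run on which $h_+h_-$ is nonzero at step $0$ only. Its finite segments provide all $(k,n)$-pulses. By Lemma 5.3(2), Problem 5.2 is decidable, which is false.

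(3) This follows from (2) and Lemma 5.4. ∎

## 6 Window-Solvable Ideals

Let $k\ge1$ and $l\ge0$. Define $W_{k,l}(T)$ to be the ideal of all polynomials that vanish on
$$\big((a_0,\dots,a_{k-1}),\ (a_1,\dots,a_k)\big)$$
for every run $a_0,\dots,a_{k+l}$ of $T$. It is a transition ideal over $k$ copies $X_0,\dots,X_{k-1}$ of $X$, and it is computable by elimination and a radical computation.

Let $\mathcal S_{k,l}$ be the class of ideals $T$ for which $W_{k,l}(T)$ is solvable after an invertible linear change of variables. This class contains every solvable ideal: if $T$ contains $X'-f(X)$, then $W_{k,l}(T)$ contains each $X_j'-f(X_j)$.

### 6.1 Computing Best Abstractions

**Lemma 6.1.** $\mathcal S_{k,l}$ satisfies (A1) and (A3).

*Proof.* Write $W=W_{k,l}$. If $T_2=T+\langle Z'-MZ-p\rangle$, then $W(T_2)$ contains $W(T)$ and the stratum formed by all $Z_j'-MZ_j-p(X_j,X_j')$. This gives (A3).

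For (A1), first let $d=1$. Apply Fact 3.1 to $W(T)$, and let $\Sigma$ be the span of the coordinates of the resulting simulation. Compute
$$L=\{\text{linear forms }\ell:\ \ell(X_j)\in\Sigma\text{ for all }0\le j<k\}.$$
If $L$ contains all linear forms, that simulation is invertible. Then $T\in\mathcal S_{k,l}$, and $T$ is its own best abstraction. Otherwise, let $s$ be the linear map whose coordinates are a basis of $L$, and let $T_1=\{q:s^*q\in T\}$. This ideal is computable by elimination and has fewer variables than $T$.

Let $v:T\to V$ be a linear simulation with $V\in\mathcal S_{k,l}$. Applying $v$ to each entry of a window gives a linear simulation $W(T)\to W(V)$. By Fact 3.1 its coordinates lie in $\Sigma$, so the coordinates of $v$ lie in $L$. Thus $v=v_1\circ s$ for a linear map $v_1$, and $v_1$ is a simulation $T_1\to V$ by the definition of $T_1$. Hence $s$ followed by a best abstraction of $T_1$ is a best abstraction of $T$, and we may recurse on $T_1$.

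For general $d$ we use the reduction of [CK24, §4.3]. Let $\mu$ list the monomials of degrees $1$ to $d$. The simulations of degree at most $d$ out of $T$ are exactly the maps $v\circ\mu$, where $v$ is a linear simulation out of $\{q:\mu^*q\in T\}$. ∎

### 6.2 Computing Closures

In this subsection, closed sets and irreducible components are defined over $\mathbb Q$.

**Lemma 6.2.** Let $A$ be a $\delta\times\delta$ matrix, let $N\ge\delta$, and let $Z\subseteq\mathbb C^{\delta\times\delta}\times\mathbb C^m$ be closed. With an oracle for the Skolem problem, one can compute the closure of $\{(g,u)\in Z: g=A^e\text{ for some }e\ge N\}$.

*Proof.* Let $p$ be the number of roots of unity in the splitting field of the characteristic polynomial of $A$. It suffices to treat each set $\Gamma=\{A^{e_0+pe}:e\in\mathbb N\}$ with $N\le e_0<N+p$.

For a polynomial $h$, the sequence $h(A^{e_0+pe})$ satisfies a linear recurrence whose characteristic roots are $p$th powers of nonzero elements of the splitting field. A ratio of two such powers that is a root of unity equals $1$. So Fact 3.3(b) applies to this sequence.

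Compute $\overline\Gamma$ by Fact 3.3(a), and consider each irreducible component $C$ of $Z\cap(\overline\Gamma\times\mathbb C^m)$. By elimination we can tell which of two cases holds.

*The projection of $C$ is dense in $\overline\Gamma$.* Every nonempty open subset of $C$ then projects to a dense constructible subset of $\overline\Gamma$. That subset contains a nonempty open subset of $\overline\Gamma$, so it meets $\Gamma$. Hence the points of $C$ over $\Gamma$ are dense in $C$, and we keep all of $C$.

*The projection is not dense.* Compute a polynomial $h$ that vanishes on the projection and not on $\overline\Gamma$. The sequence $h(A^{e_0+pe})$ is not identically zero, so it has finitely many zeros. We find them by asking the oracle about successive tails of the sequence until it reports a tail with no zero. We keep the fibers of $C$ over the corresponding matrices.

The union of the sets kept is the required closure. ∎

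**Theorem 6.3.** For $T\in\mathcal S_{k,l}$, the ideal $\mathrm{Inv}(T)$ is computable if $l=0$, and is computable with a Skolem oracle in general. Hence $\mathcal S_{k,0}$ is admissible, and every $\mathcal S_{k,l}$ is admissible if the Skolem problem is decidable.

*Proof.* Find, for instance by enumeration, a linear conjugate $f$ of a solvable map such that
$$f(a_0,\dots,a_{k-1})=(a_1,\dots,a_k)\quad\text{for every run }a_0,\dots,a_{k+l}.$$
By Fact 3.2, $f^e=\pi A^e\nu$ for all $e$, for some $\delta\times\delta$ matrix $A$.

Let $E$ be the closed set of windows $b$ such that $b=(a_0,\dots,a_{k-1})$ and $f(b)=(a_1,\dots,a_k)$ for a run $a_0,\dots,a_k$. Put $E_1=E$ and $E_{e+1}=E\cap f^{-1}(E_e)$. This decreasing chain of closed sets is constant after its first repetition. So we can compute $N\ge\max(\delta,1)$ with $E_e=E_N$ for all $e\ge N$.

Let $e\ge N$. In a run of length $e+k-1+l$, the first $e$ moves of the window follow $f$. Such runs therefore correspond exactly to pairs $(b,t)$, where $b\in E_N$ and $t$ is a run of length $l$ starting at the last entry of $\pi A^e\nu(b)$. The endpoints are the first entry of $b$ and the last state of $t$.

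Replace $A^e$ by a matrix $g$ of indeterminates. These conditions then define a closed set $Z$ of triples $(g,b,t)$. Apply Lemma 6.2 to $Z$ and project to the endpoints. This gives the polynomials that vanish on the endpoints of all runs of length at least $N+k-1+l$. Intersecting with the ideals for the finitely many shorter lengths gives $\mathrm{Inv}(T)$.

If $l=0$, the endpoint pairs of the long runs are the image of $\{A^e:e\ge N\}\times E_N$ under a polynomial map. Fact 3.3(a) and elimination then suffice, with no oracle. Admissibility follows from Lemma 6.1, with $K=\mathrm{Inv}$. ∎

### 6.3 Loop Summarization

As in [CK24], we summarize an arbitrary $T$ by the ideal generated by $s^*\mathrm{Inv}(U)$, where $s:T\to U$ is its best abstraction in $\mathcal S_{k,l}$. The summary is contained in $\mathrm{Inv}(T)$. For any simulation $v=\hat v\circ s:T\to V$ of degree at most $d$ with $V\in\mathcal S_{k,l}$, we have
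$$v^*\mathrm{Inv}(V)=s^*\hat v^*\mathrm{Inv}(V)\subseteq s^*\mathrm{Inv}(U).$$
Taking $v$ to be the best abstraction of a smaller ideal shows that the analysis is monotone. Taking $v=\mathrm{id}$ shows that it is complete on $\mathcal S_{k,l}$. Taking $v$ to be the degree-$d$ solvable reflection shows that it finds every invariant that reflection finds.

## 7 The Classification

It remains to show that, in our two families, the absence of forks forces a loop into some $\mathcal S_{k,l}$. A monic polynomial $\chi=\sum_{j\le\delta}\chi_j\xi^j$ *annihilates* a run if $\sum_j\chi_ja_{i+j}=0$ for every segment $a_i,\dots,a_{i+\delta}$ of the run.

**Lemma 7.1.** Let $U$ be piecewise solvable or piecewise affine.

(a) If $U$ has no late fork, then a single monic $\chi\in\mathbb Q[\xi]$ annihilates all left-infinite runs, and $U\in\mathcal S_{k,0}$ for some $k$.

(b) If $U$ has no fork, then a single monic $\chi\in\mathbb Q[\xi]$ annihilates all bi-infinite runs, and $U\in\mathcal S_{k,l}$ for some $k$ and $l$.

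*Proof.* Let $R$ be the set of states on left-infinite runs in case (a), and on bi-infinite runs in case (b). Every state of $R$ has a predecessor in $R$. It has at most one successor in $R$, since two would give a late fork in case (a) and a fork in case (b).

*Piecewise solvable ideals.* Give $R$ the subspace topology, which is Noetherian. Let
$$R_i=\{a\in R: a\to f_i(a)\text{ and }f_i(a)\in R\}.$$
This set equals $R\cap G_i$ in case (a) and $R\cap G_i\cap f_i^{-1}(D)$ in case (b), so it is closed in $R$. The maps $f_i$ agree on overlaps. They therefore glue to a continuous surjection $\sigma:\bigcup_iR_i\to R$.

The map $\sigma$ is defined on all of $R$. To see this, note that the domains of its powers form a decreasing chain of closed sets. So $\sigma^n$ and $\sigma^{n+1}$ have the same domain for some $n$. Every state of $R$ has the form $\sigma^n(b)$, and hence lies in the domain of $\sigma$.

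Each of the finitely many irreducible components $C$ of $R$ lies in some $R_{i(C)}$. Its image $\sigma(C)$ is irreducible, so it lies in some component $\tau(C)$. Thus all $\sigma$-orbits starting in $C$ apply the same sequence of maps $f_{i(C)},f_{i(\tau C)},f_{i(\tau^2C)},\dots$. This sequence is periodic from some index $j_0$ on, with some period $p$.

Let $A$ be the product of the matrices of Fact 3.2 over one period starting at $j_0$, and let $\psi$ be its characteristic polynomial. By Cayley–Hamilton, $\xi^{j_0}\psi(\xi^p)$ annihilates all these orbits. Let $\chi$ be the product of these polynomials over all $C$. Every finite segment of a run under consideration begins a $\sigma$-orbit, so $\chi$ annihilates the run.

*Piecewise affine ideals.* The states that end a run of length $j$ form a finite union of rational affine subspaces, and these sets stabilize just as the $D_j$ do. Hence $R$ is such a union, and so is the set of steps within $R$. Each subspace of steps projects injectively to its pre-states, so it lies in the graph of a rational affine map. The restriction of $U$ to $R$ is therefore piecewise solvable. It has the same runs of the relevant kind, and the previous case gives $\chi$.

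*Membership in $\mathcal S_{k,l}$.* Let $\delta=\deg\chi$. By compactness, there are $k\ge\max(\delta,1)$ and $l$ such that $\sum_j\chi_ja_{j-\delta}=0$ on every run indexed by $[-k,l]$. In case (a) we may take $l=0$. So $W_{k,l}(U)$ contains the equations of a linear map on windows, and it is solvable. ∎

**Lemma 7.2.** For piecewise solvable or piecewise affine $U$, it is decidable whether $U$ has a late fork and whether it has a fork.

*Proof.* The first-order theory of $\mathbb C$ is decidable. By compactness, the absence of a late fork or of a fork is therefore semidecidable. We can also compute $D$, by finding $N$ with $D_N=D_{N+1}$. It remains to show that presence is semidecidable.

Call a closed set *recurrent* if each of its states has a predecessor in it. For each $n$, the following statement is first-order: some recurrent set is defined by $n$ complex polynomials of degree at most $n$, and a run of length at most $n$ leads from that set to a state with two distinct successors. This statement implies a late fork. If both successors are required to lie in $D$, it implies a fork. For the converse implications, it suffices to show that every left-infinite run meets a recurrent closed set.

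If $U$ is piecewise affine, the set of all states with an infinite past is closed and recurrent. So let $U$ be piecewise solvable, and let $S$ be the closure of the set of states of the run. Then $S\subseteq\bigcup_i\overline{f_i(S\cap G_i)}$. Hence for each component $C$ of $S$ of maximal dimension, there are an index $i$ and a component $C^-$ with $C\subseteq\overline{f_i(C^-\cap G_i)}$. Comparing dimensions shows that $C^-$ also has maximal dimension, that $C^-\subseteq G_i$, and that $\overline{f_i(C^-)}=C$.

The map $C\mapsto C^-$ has a cycle. For each $C$ on the cycle, composing the chosen maps gives a dominant map $g:C\to C$. Its pullback on $\mathbb C[C]$ is injective and preserves the finite-dimensional span of the coordinates of $\nu$. It is therefore bijective on this span, which generates $\mathbb C[C]$. So $g$ is an automorphism, and every map $C^-\to C$ on the cycle is onto. The union of the cycle is thus recurrent. It contains a state of the run, because every component of $S$ does. ∎

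**Theorem 7.3 (Trichotomy).** Let $U$ be piecewise solvable or piecewise affine.

1. If $U$ has no late fork, then it belongs to an admissible class.
2. If $U$ has a late fork and no fork, then it belongs to an admissible class if and only if the Skolem problem is decidable.
3. If $U$ has a fork, then it belongs to no admissible class.

It is decidable which case holds. Whenever $U$ belongs to an admissible class, it belongs to one that contains all solvable ideals and has $K=\mathrm{Inv}$.

*Proof.* Case 1 and the "if" part of case 2 follow from Lemma 7.1 and Theorem 6.3, using the classes $\mathcal S_{k,l}$. The "only if" part is Theorem 5.5(1).

For piecewise solvable $U$, case 3 is Theorem 5.5(3). Let $U$ be piecewise affine with a fork, and suppose it has no merge. Exchanging $X$ and $X'$ gives a piecewise affine ideal with no fork. By Lemma 7.1(b), the bi-infinite runs of $U$ then satisfy a common nonzero linear recurrence. Two such runs with the same past are equal, which contradicts the fork. So $U$ has a merge, and Theorem 5.5(2) applies.

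Decidability is Lemma 7.2. ∎

## 8 Related Work

*Summarization by best abstraction.* Transition ideals, solvable reflections and the Kleene closure are due to Cyphert and Kincaid [CK24]. The iteration in Lemma 6.1 is modeled on their construction of ultimately solvable reflections. Earlier analyses abstract into vector addition systems [SK19] and deterministic affine systems [ZK21]. Kincaid and Zhu [KZ26] give a categorical account of analyses that respect simulations. We know of no earlier result that determines which loops a target class can contain. The first step of Lemma 5.1 adapts the standard fact that reflective subcategories are closed under products.

*Hardness of invariants.* Strongest invariants are uncomputable for affine programs with equality guards [MS04] and for unguarded polynomial programs [HOPW23]. Müllner, Moosbrugger and Kovács [MMK24] prove Skolem-hardness for single-path polynomial loops. Each of these reductions chooses its own programs from a fixed large class. Theorem 5.5 starts from an arbitrary given loop and applies to every admissible class containing it.

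The idea of forcing parameters to be integers by requiring an orbit to hit hyperplanes is taken from Karimov, Kelmendi, Ouaknine and Worrell [KKOW24]. Related encodings for difference equations appear in [PSW20]. Replacing $A^e$ by an indeterminate matrix, as in Section 6.2, is also used in [KKOW24] for reachability questions.

*Remaining cases.* Our lower bounds concern analyses built from a best abstraction into a class closed under strata. They do not rule out monotone analyses of other designs. We also leave two kinds of loop unclassified. The first consists of multi-path loops that have no fork and are not piecewise solvable, including general deterministic polynomial loops. The second consists of ideals that are neither multi-path nor piecewise affine and do not have both a fork and a merge, such as $\langle(x')^2-x\rangle$.
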